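# Assouad, Fano, and Le Cam without the Arrow of Time: Completeness for Learnability and Tight Barriers for Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for interactive decision making usually compare the learner's data with "ghost data" from a reference environment. Chen et al. (2024) showed that this idea recovers the methods of Assouad, Fano, and Le Cam, and the bounds based on the Decision-Estimation Coefficient (DEC) and the fractional covering number. Their results characterize bandit learnability, but leave an exponential gap in sample complexity, and a quadratic gap for convex classes. We determine how far such arguments can go. We observe that they make no use of the order of the rounds, and we identify the strongest lower bound with this property as the value of a linear program. We then show that:

1. this bound characterizes learnability for *every* problem with countably many decisions and bounded loss, with no regularity assumption;
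2. for Gaussian bandits it can be exponentially smaller than the true sample complexity;
3. for convex Gaussian bandit classes it is correct up to a square, and the square is attained up to logarithms.

Thus no choice of priors, divergences or mixtures can close either gap, unless the proof also uses that the learner cannot see the future.

## 1 Introduction

The difficulty of a learning problem is commonly measured by its minimax risk,
$$\inf_{\mathrm{ALG}}\ \sup_{M\in\mathcal M}\ \mathbb E^{M,\mathrm{ALG}}\big[L(M,\hat\pi)\big].\tag{1}$$
To bound (1) from below, one must reason about all algorithms at once. In statistical estimation, the standard tools are the methods of Assouad, Fano, and Le Cam (Yu, 1997). In bandits and reinforcement learning the algorithm also chooses its data, and further tools were developed for this setting, notably the DEC (Foster et al., 2021, 2023).

Chen et al. (2024) placed these techniques in one framework, the interactive Fano method. The algorithm is run against a reference environment, and the resulting ghost data are compared with the real data. They used this method to show that the fractional covering number $\mathsf N_{\rm frac}$ characterizes bandit learnability. Suppressing the accuracy, their bounds on the sample complexity $T^\star$ read
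$$\log \mathsf N_{\rm frac}\lesssim T^\star\lesssim \mathsf N_{\rm frac},\tag{2}$$
and, for convex classes,
$$\max\{T^{\rm DEC},\log \mathsf N_{\rm frac}\}\lesssim T^\star\lesssim T^{\rm DEC}\cdot\log \mathsf N_{\rm frac}.\tag{3}$$

The lower bounds in (2) and (3) use only the simplest reference environments. This raises the question of completeness. If we allow arbitrary mixtures of models, arbitrary priors, and exact $T$-round likelihood calculations, can every hard problem be proved hard? Can the two gaps be closed in this way?

### 1.1 Contributions

**The strongest order-free lower bound (Section 3).** We call a reference environment *order-free* if the law of its answers in any set of rounds does not depend on the decisions in the other rounds. Every mixture of models is order-free. The best lower bound available from such references equals the minimax risk of *pseudo-algorithms*, whose decisions may depend on later observations as long as probabilities sum to one. The KL and Hellinger decompositions behind the known techniques remain valid for pseudo-algorithms.

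**Learnability and sample complexity (Section 4).** Let $T$ be the sample complexity of pseudo-algorithms. The table shows how large $T^\star$ can be in terms of $T$, at constant accuracy and allowing constant-factor changes in the accuracy.

| Problems | Largest possible $T^\star$ | Result |
|---|---|---|
| Finite passive problems | $T$ | Theorem 1 |
| Convex Gaussian bandits | $\tilde\Theta(T^2)$ | Theorem 8 |
| All Gaussian bandits | $2^{\Theta(T)}$ | Theorem 6 |
| All interactive problems | between $2^{\Omega(T)}$ and $2^{O(T\log T)}$ | Theorems 4 and 6 |

The last row characterizes learnability without the bounded-KL and observed-reward assumptions of Chen et al. The two middle rows show that the gaps in (2) and (3) are the exact limits of order-free reasoning.

### 1.2 Preliminaries

We write $D_{\rm KL}$ for KL divergence, $I(\cdot\,;\cdot)$ for mutual information, and $D_{\rm H}^2(P,Q)=1-\int\sqrt{dP\,dQ}$. For a vector $u$ and an index set $S$, $u_S$ is the restriction of $u$ to $S$. For sign vectors, $\chi_S(u)=\prod_{j\in S}u_j$, and $u\odot y$ is the coordinatewise product. The letters $c,C$ denote positive absolute constants.

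## 2 Interactive Decision Making and Ghost Data

### 2.1 Interactive decision making

We use the PAC version of Decision Making with Structured Observations (DMSO). The decision space $\Pi$ is countable and the observation space $\mathcal O$ is standard Borel. A model is a map $M:\Pi\to\Delta(\mathcal O)$. A problem consists of a model class $\mathcal M$ and a loss $L:\mathcal M\times\Pi\to[0,1]$.

In round $t\le T$, the learner selects $\pi_t$ and observes $o_t\sim M(\pi_t)$. It then outputs $\hat\pi$. Its *risk* is $\sup_{M\in\mathcal M}\mathbb E\,L(M,\hat\pi)$. We let $T^\star(\Delta)$ be the least $T\geq1$ for which some algorithm has risk at most $\Delta$. The problem is *learnable* if $T^\star(\Delta)<\infty$ for all $\Delta>0$. The fractional covering number is
$$\mathsf N_{\rm frac}(\Delta)=\inf_{p\in\Delta(\Pi)}\ \sup_{M\in\mathcal M}\ \frac1{p(\pi:L(M,\pi)\le\Delta)}.$$

**Example 1 (Gaussian bandits).** Let $\Pi$ be finite and $\mathcal H\subseteq[0,1]^\Pi$. Each $h\in\mathcal H$ defines the model $\pi\mapsto\mathcal N(h(\pi),1)$, with loss $L(h,\pi)=\max h-h(\pi)$. We call the class convex if $\mathcal H$ is convex.

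### 2.2 Environments and pseudo-algorithms

Write $\boldsymbol\pi=(\pi_1,\dots,\pi_T)$ and $\boldsymbol o=(o_1,\dots,o_T)$. An *environment* is a probability kernel $Q(d\boldsymbol o\mid\boldsymbol\pi)$. It is

- *causal* if, for each $t$, the law of $(o_1,\dots,o_t)$ depends only on $(\pi_1,\dots,\pi_t)$;
- *order-free* if, for each $S\subseteq[T]$, the law of $\boldsymbol o_S$ depends only on $\boldsymbol\pi_S$.

A model $M$ gives the order-free environment $M^{\otimes}(\cdot\mid\boldsymbol\pi)=\bigotimes_tM(\pi_t)$. So does any sequence of models $M_1,\dots,M_T$, and any mixture of such sequences. These models need not belong to $\mathcal M$.

For a measurable weight $w(\boldsymbol\pi,\hat\pi\mid\boldsymbol o)\ge0$, define the measure
$$\mathbb P^{Q,w}(\boldsymbol\pi,d\boldsymbol o,\hat\pi)=w(\boldsymbol\pi,\hat\pi\mid\boldsymbol o)\,Q(d\boldsymbol o\mid\boldsymbol\pi).\tag{4}$$
The weight of an algorithm is the product of the conditional probabilities of its choices. For causal $Q$, (4) is then the law of the algorithm's transcript against $Q$.

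**Definition.** A weight $w$ is a *pseudo-algorithm* if $\mathbb P^{Q,w}$ has total mass one for every order-free $Q$.

We write $\mathbb P^{M,w}$ when $Q=M^\otimes$, and define the risk of $w$ as before. We let $T^{\rm ps}(\Delta)$ be the least $T\geq 1$ for which some pseudo-algorithm has risk at most $\Delta$. Clearly $T^{\rm ps}\le T^\star$.

A pseudo-algorithm may be followed by ordinary rounds that depend on its transcript and output, and the result is again a pseudo-algorithm. Indeed, summing out the later rounds in reverse order leaves the marginal of $Q$ on the initial rounds, which is order-free.

### 2.3 Background on lower bound techniques

**Lower bounds for interactive learning.** Earlier negative results concern particular complexity measures. Hanneke and Wang (2025) study the range of sample complexities compatible with a given $\mathsf N_{\rm frac}$. Chen et al. (2023) give POMDPs whose complexity is not polynomial in the DEC and $\log|\Pi|$. Brukhim et al. (2025) rule out characterizations by combinatorial dimensions.

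On the positive side, Di et al. (2026) characterize convex *offline* bandits up to $\log\log|\Pi|$ factors. Xu (2026) obtains matching interactive bounds from Bellman recursions, under calibration and growth conditions. Our results concern a proof technique, and place no restriction on the size or form of a complexity measure.

**Linear programming bounds.** Pointwise likelihood comparisons against adaptive algorithms underlie Patarin's (2008) H-coefficient method. Our duality theorem parallels Matthews's (2012) identification of a channel coding converse with non-signalling codes. Order-free environments are non-signalling boxes. For finite alphabets, pseudo-algorithms are the classical processes without causal order of Oreshkov et al. (2012) and Baumeler and Wolf (2016).

With noiseless queries, $T^{\rm ps}$ is closely related to the partition bound of Jain and Klauck (2010). Jain et al. (2014) proved that a public-coin strengthening of that bound is quadratically tight. Ambainis et al. (2016) gave a nearly quadratic separation from randomized query complexity for total Boolean functions. We are not aware of an earlier superpolynomial separation for search problems.

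**Additional related work.** Our hard search problem and its list-recovery analysis follow Yamakawa and Zhandry (2022). The correction of low-order marginals in Appendix B.1 is related to Alon et al. (2003) and Allen et al. (2015). The convex construction uses the cheat-sheet idea of Aaronson et al. (2016). Appendix A.2 adapts the information-ratio analysis of Russo and Van Roy (2016, 2022).

## 3 A General Lower Bound

A *certificate* consists of a prior $\mu$ on $\mathcal M$, a reference environment $Q$, and a number $\rho\ge0$ such that, as measures on $\mathcal O^T$,
$$\mathbb E_{M\sim\mu}\Big[\big(1-L(M,\hat\pi)\big)\,M^{\otimes}(\cdot\mid\boldsymbol\pi)\Big]\ \le\ \rho\,Q(\cdot\mid\boldsymbol\pi)\qquad\text{for all }\boldsymbol\pi,\hat\pi.\tag{5}$$
This condition involves only fixed sequences of decisions.

**Theorem 1 (Ghost data bound).** *Suppose (5) holds. If $Q$ is causal, every algorithm has risk at least $1-\rho$. If $Q$ is order-free, so does every pseudo-algorithm. Moreover, if $\mathcal M,\Pi,\mathcal O$ are finite, then:*

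1. *the best bound with causal $Q$ equals the minimax risk of algorithms;*
2. *the best bound with order-free $Q$ equals the minimax risk of pseudo-algorithms.*

*Proof.* Let $G(\boldsymbol\pi,\cdot,\hat\pi)$ be the left side of (5). Integrating (5) against $w$ gives $\mathbb E_\mu\mathbb E^{M,w}[1-L]\le\rho$, which proves both bounds. In the finite case, the minimax theorem lets us fix a least favorable prior $\mu$ in each part.

For part 1, define functions of histories $\eta$ by
$$V_T(\eta)=\max_{\hat\pi}G(\eta,\hat\pi),\qquad V_{t-1}(\eta)=\max_\pi\sum_oV_t(\eta,\pi,o).$$
Then $1-V_0$ is the Bayes risk. Choose probabilities $Q(o\mid\eta,\pi)\ge V_t(\eta,\pi,o)/V_{t-1}(\eta)$, arbitrarily if the denominator vanishes. The ratios telescope, giving (5) with $\rho=V_0$.

For part 2, let $Q_1,\dots,Q_r$ be the vertices of the polytope of order-free environments. Pseudo-algorithms are the weights $w\ge0$ with $\langle w,Q_i\rangle=1$ for all $i$. This set is compact, since the uniform environment is order-free and positive. By linear programming duality,
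$$\max_w\langle w,G\rangle=\min\Big\{\sum_i\lambda_i:\ \lambda\in\mathbb R^r,\ \ \sum_i\lambda_iQ_i\ge G(\cdot,\cdot,\hat\pi)\ \text{ for all }\hat\pi\Big\}.$$
An optimal $\sum_i\lambda_iQ_i$ is nonnegative and satisfies the linear conditions that define order-freeness. It therefore equals $\rho Q$, with $Q$ order-free and $\rho=\sum_i\lambda_i$. ∎

In a passive problem, $G$ does not depend on $\boldsymbol\pi$. Then $Q\propto\max_{\hat\pi}G$ is order-free and optimal, so the two values agree.

In view of Theorem 1, we call a lower bound *order-free* if it holds for all pseudo-algorithms.

### 3.1 Recovering classical and DEC-based lower bounds

Let $q_M$ be the law of $\pi_t$ under $\mathbb P^{M,w}$ for a uniformly random $t$, and let $p_M$ be the law of $\hat\pi$.

**Proposition 2 (Divergence decompositions).** *Let $w$ be a pseudo-algorithm, and let $M(\pi)$ and $\bar M(\pi)$ be mutually absolutely continuous for all $\pi$. Then*
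$$D_{\rm KL}\big(\mathbb P^{M,w}\,\|\,\mathbb P^{\bar M,w}\big)=T\,\mathbb E_{\pi\sim q_M}D_{\rm KL}\big(M(\pi)\,\|\,\bar M(\pi)\big),\tag{6}$$
$$D^2_{\rm H}\big(\mathbb P^{M,w},\mathbb P^{\bar M,w}\big)\le15\,T\,\mathbb E_{\pi\sim q_{\bar M}}D^2_{\rm H}\big(M(\pi),\bar M(\pi)\big).\tag{7}$$

The proof is in Appendix A.1.

The interactive Fano inequality itself follows from data processing, so it applies to the laws $\mathbb P^{M,w}$, even if the prior and the reference depend on $w$. The usual two-point, hypercube and packing arguments then bound the divergence by (6) or (7). So do the quantile DEC and fractional covering bounds of Chen et al. All of these bounds are therefore order-free, up to absolute constants.

For example, suppose a $T$-round pseudo-algorithm has risk at most $\Delta$ on a Gaussian bandit class. Take the reference $\bar h\equiv1/2$, so that the divergence in (6) is at most $T/8$. The event $\{L(h,\hat\pi)\le2\Delta\}$ has probability at least $1/2$ under $h$. By data processing, its probability under $\bar h$ is at least $e^{-T/4}/4$. Hence
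$$\mathsf N_{\rm frac}(2\Delta)\le4\exp\big(T^{\rm ps}(\Delta)/4\big).\tag{8}$$

### 3.2 Recovering mutual information-based lower bounds

Chen et al. also give a bound in terms of $I_\mu(n)$, the most information about $M\sim\mu$ that an $n$-round algorithm can acquire. It shows that every channel from $M$ to $\hat\pi$ carrying at most this much information has large risk. Evaluating $I_\mu(n)$ may use the order of the rounds, as in Rajaraman et al. (2024). Even so, for bandits this bound gains at most a square over $T^{\rm ps}$.

**Proposition 3.** *Fix a Gaussian bandit class and let $n=\lceil T^{\rm ps}(\Delta)^2/\Delta^2\rceil$. For every prior $\mu$, there is a channel from $h$ to $\hat\pi$ with $I(h;\hat\pi)\le I_\mu(n)$ and $\mathbb E\,L(h,\hat\pi)\le2\Delta$.*

The proof is in Appendix A.2.

The barriers below do not apply to every possible use of the interactive Fano inequality. With an unrestricted causal reference, Theorem 1 is exact. Arguments based on stopping times, or on conditioning on the past, can also exceed $T^{\rm ps}$. Our own hardness proofs are of this kind.

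## 4 Application to Interactive Decision Making: Learnability and Beyond

### 4.1 A characterization of learnability

We first show that every pseudo-algorithm can be simulated by an algorithm, at a cost that does not depend on $\Pi$, $\mathcal O$ or $\mathcal M$.

**Theorem 4 (Completeness for learnability).** *For every DMSO problem and all $\Delta,\delta\in(0,1)$,*
$$T^\star(\Delta+\delta)\le T^{T+1}\lceil\log(1/\delta)\rceil,\qquad\text{where } T=T^{\rm ps}(\Delta).$$
*Hence a problem is learnable if and only if $T^{\rm ps}(\Delta)<\infty$ for all $\Delta>0$.*

For finite problems, Theorem 1 turns this into a statement about proofs. Any lower bound of $n$ rounds yields an order-free certificate for $\Omega(\log n/\log\log n)$ rounds, with an arbitrarily small constant loss in risk.

*Proof.* Let $w$ be a pseudo-algorithm, and put $W(\boldsymbol\pi\mid\boldsymbol o)=\sum_{\hat\pi}w(\boldsymbol\pi,\hat\pi\mid\boldsymbol o)$. Sequences of deterministic models are order-free, so
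$$\sum_{\boldsymbol\pi}W\big(\boldsymbol\pi\mid x_1(\pi_1),\dots,x_T(\pi_T)\big)=1\qquad\text{for all }x_1,\dots,x_T:\Pi\to\mathcal O.\tag{9}$$
By a *procedure* we mean an ordinary algorithm that fills the $T$ slots $(\pi_t,o_t)$ in some fixed order, not necessarily $1,\dots,T$.

**Claim.** Any $W\ge0$ satisfying (9) is pointwise at most a sum of the weights of at most $T^T$ procedures.

We use induction on $T$. The case $T=0$ is trivial, with $0^0=1$. Fix $o^0\in\mathcal O$, and let $\boldsymbol o^S$ be $\boldsymbol o$ with the entries outside $S$ replaced by $o^0$.

Fix $\boldsymbol\pi$ and $\boldsymbol o$. For each $S\subseteq[T]$, apply (9) with $x_t(\pi_t)=o_t$ for $t\in S$, and with all other values equal to $o^0$. Sum these identities with signs $(-1)^{|S|}$. If $\pi'_t\ne\pi_t$ for some $t$, the term indexed by $\boldsymbol\pi'$ does not depend on whether $t\in S$, so it cancels. What remains is $\sum_S(-1)^{|S|}W(\boldsymbol\pi\mid\boldsymbol o^S)=0$. Since $W\ge0$,
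$$W(\boldsymbol\pi\mid\boldsymbol o)\le\sum_{S\subsetneq[T]}W(\boldsymbol\pi\mid\boldsymbol o^S).\tag{10}$$

The marginal $W_S(\boldsymbol\pi_S\mid\boldsymbol o_S)=\sum_{\boldsymbol\pi_{S^c}}W(\boldsymbol\pi\mid\boldsymbol o^S)$ satisfies (9) on the slots in $S$. By induction it is dominated by at most $|S|^{|S|}$ procedures. Extend each of them by drawing the remaining decisions from the conditional law $W(\boldsymbol\pi\mid\boldsymbol o^S)/W_S(\boldsymbol\pi_S\mid\boldsymbol o_S)$, arbitrary if the denominator is zero, and playing them. This uses only observations already made. The extended procedures dominate the $S$-term of (10). The claim follows because
$$\sum_{s<T}\binom Tss^s\le\sum_{s\le T}\binom Ts(T-1)^s=T^T.$$

Now write $W\le\sum_{i=1}^rW_i$ with $r\le T^T$. Run a uniformly chosen procedure, and accept its transcript with probability $W/\sum_iW_i$. Upon acceptance, draw $\hat\pi$ from $w/W$. Under a model $M$ the order of the slots is irrelevant, so the accepted outcomes have measure exactly $\mathbb P^{M,w}/r$.

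Repeat until the first acceptance, for at most $r\lceil\log(1/\delta)\rceil$ trials. All trials are rejected with probability at most $\delta$. Otherwise the output has law $p_M$. ∎

**Remark 5 (Mixtures of models are not enough).** Completeness fails if the references in (5) are restricted to mixtures of sequences of models. Let $x,y\in\mathbb Z_B^n$ be read one entry at a time, without noise. The goal is to output $(a,b)$ with $x_a-y_b=s_{ab}$, for a known matrix $s$.

Take $s$ random and $n$ large. By Hoeffding's inequality and a union bound, every $(x,y)$ satisfies a fraction $(1\pm\varepsilon)/B$ of these equations. Give the two-round transcript that reads $a$ and $b$, and outputs $(a,b)$, the weight
$$\frac{B\cdot\mathbf 1\{o_1-o_2=s_{ab}\}}{(1+\varepsilon)n^2}.$$
The total mass is at most $1$ under any mixture, and at least $1-2\varepsilon$ on correct outputs under every model in the class. So every certificate with a mixture reference has $\rho\ge1-2\varepsilon$ for $T\ge2$.

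However, for uniform $x,y$, an algorithm with $T$ queries succeeds with probability at most $(T+2)^2/B$, and $B$ is arbitrary.

### 4.2 Structured bandits: The exponential gap is necessary

For Gaussian bandits, (8) and the upper bound in (2) give
$$T^\star(4\Delta)\le2^{O(T^{\rm ps}(\Delta))}\cdot\mathrm{poly}(1/\Delta).$$
This cannot be improved.

**Theorem 6 (Exponential barrier).** *For every large multiple $m$ of $24$, there is a finite Gaussian bandit class with $\log|\Pi|=O(m^2)$ such that*
$$T^{\rm ps}(3\cdot2^{-m})\le Cm\qquad\text{and}\qquad T^\star(1/4)\ge2^{cm}.$$

On this class, at constant accuracy, every order-free lower bound is $O(\log T^\star)$. By Proposition 3, the mutual information bound is $O(\log^2T^\star)$, even with the best prior and the exact value of $I_\mu$.

The proof is in Appendices B.1 and B.2. It rests on the following identity for signs:
$$4\cdot\mathbf 1\{u_1=u_2=u_3\}=1+u_1u_2+u_1u_3+u_2u_3.$$
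The left side constrains three observations, but no term on the right involves all three. We take a product of $m$ such constraints, and draw the $3m$ decisions from a sparse code whose $2m$-wise marginals are nearly uniform. Conditioning on all the constraints is then, after a small correction, a legitimate pseudo-algorithm. Since the code is sparse, a real algorithm must commit to a codeword before it has seen all the answers.

The same construction applies to query complexity. The partition bound $\mathrm{prt}$ of a search problem is the minimum of $\sum_{z,A}w_{z,A}2^{|A|}$ over nonnegative weights on pairs of an output $z$ and a partial assignment $A$. For every input, the consistent pairs must have total weight $1$, of which at least $2/3$ is on correct outputs.

**Corollary 7.** *For infinitely many $n$, there is a total search problem on $n$ bits with $\log\mathrm{prt}=O(\log n)$ and randomized query complexity $n^{\Omega(1)}$.*

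### 4.3 Convex classes: The quadratic gap is necessary

**Theorem 8 (Convex classes).**

1. *Every convex Gaussian bandit class satisfies $T^\star(3\Delta)\le\lceil T^{\rm ps}(\Delta)^2/\Delta^2\rceil$.*
2. *For every large power of two $k$, there is a convex Gaussian bandit class with $\log|\Pi|=O(k)$ such that*
$$T^{\rm ps}(C/\sqrt k)\le Ck\log k\qquad\text{and}\qquad T^\star(1/200)\ge\lfloor k^2/20\rfloor.$$

Part 1 is a PAC counterpart of (3). Part 2 shows that no order-free lower bound improves the exponent $2$ in the worst case. In particular, the nearly sharp offline characterization of Di et al. (2026) has no interactive analogue with an order-free lower bound. The proofs are in Appendices B.3 and B.4.

## References

- S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.
- S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. *FOCS*, 2015.
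- N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inf. Process. Lett.*, 2003.
- A. Ambainis, M. Kokainis, R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. *CCC*, 2016.
- Ä. Baumeler, S. Wolf. The space of logically consistent classical processes without causal order. *New J. Phys.*, 2016.
- N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. *COLT*, 2025.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117, 2024.
- F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. *ICML*, 2023.
- Q. Di, Q. Zhao, K. Ji, Q. Gu. Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285, 2026.
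- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. *ALT*, 2025.
- R. Jain, H. Klauck. The partition bound for classical communication complexity and query complexity. *CCC*, 2010.
- R. Jain, T. Lee, N. Vishnoi. A quadratically tight partition bound for classical communication complexity and query complexity. Preprint, 2014.
- W. Matthews. A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes. *IEEE Trans. Inf. Theory*, 2012.
- O. Oreshkov, F. Costa, Č. Brukner. Quantum correlations with no causal order. *Nat. Commun.*, 2012.
- J. Patarin. The "coefficients H" technique. *SAC*, 2008.
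- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*, 2024.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- D. Russo, B. Van Roy. Satisficing in time-sensitive bandit learning. *Math. Oper. Res.*, 2022.
- Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.
- T. Yamakawa, M. Zhandry. Verifiable quantum advantage without structure. *FOCS*, 2022.
- B. Yu. Assouad, Fano, and Le Cam. *Festschrift for Lucien Le Cam*, 1997.

## A Proofs from Section 3

### A.1 Proof of Proposition 2

Let $\phi(\pi,o)$ be bounded. Put $K_\pi(\lambda)=\log\mathbb E_{M(\pi)}e^{\lambda\phi}$ and $\bar\phi(\pi)=\mathbb E_{M(\pi)}\phi$. The tilted kernel $e^{\lambda\phi-K_\pi(\lambda)}M(\pi)$ is again a model. Normalization under this model says that
$$\mathbb E^{M,w}\exp\Big(\sum_t\big[\lambda\phi(\pi_t,o_t)-K_{\pi_t}(\lambda)\big]\Big)=1\qquad\text{for all }\lambda.$$
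Let $X=\sum_t[\phi(\pi_t,o_t)-\bar\phi(\pi_t)]$. Differentiating once and twice at $\lambda=0$ gives
$$\mathbb E^{M,w}X=0,\qquad \mathbb E^{M,w}X^2\le\mathbb E^{M,w}\sum_t\mathbb E_{M(\pi_t)}\phi^2.\tag{11}$$
By monotone convergence, the identity $\mathbb E\sum_t\phi=\mathbb E\sum_t\bar\phi$ extends to any $\phi$ whose negative part has bounded mean. The second bound extends to square-integrable $\phi$ by truncation and Fatou's lemma.

By (4), the likelihood ratio of the two transcript laws is the product of the one-round ratios. Taking $\phi=\log(dM/d\bar M)$ proves (6).

For (7), work under $\mathbb P^{\bar M,w}$. Set
$$\xi=\sqrt{dM/d\bar M}-1,\qquad\Lambda=\sum_tD_{\rm H}^2\big(M(\pi_t),\bar M(\pi_t)\big),\qquad a=\mathbb E\Lambda.$$
Under $\bar M(\pi)$, $\xi$ has mean $-D_{\rm H}^2$ and second moment $2D_{\rm H}^2$. With $X=\sum_t\xi_t+\Lambda$, (11) gives
$$\mathbb EX=0,\qquad \mathbb EX^2\le2a,\qquad \mathbb E\sum_t\xi_t^2=2a.$$
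The event $E=\{\xi_t\ge-1/2\text{ for all }t\}$ therefore fails with probability at most $8a$. On $E$ we have $\log(1+\xi_t)\ge\xi_t-\xi_t^2$. Hence, by Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\prod_t(1+\xi_t)&\ge\mathbb E\Big[\Big(1+X-\Lambda-\sum_t\xi_t^2\Big)\mathbf 1_E\Big]\\&\ge1-8a-\sqrt{2a\cdot8a}-a-2a=1-15a.\end{aligned}$$
The left side equals $1-D_{\rm H}^2(\mathbb P^{M,w},\mathbb P^{\bar M,w})$. ∎

### A.2 Proof of Proposition 3

Fix a $T$-round pseudo-algorithm with risk at most $\Delta$ on $\mathcal H$. By (6) and Pinsker's inequality, for all $h'\in\mathcal H$ and $\bar h\in[0,1]^\Pi$,
$$\mathbb E_{\pi\sim p_{\bar h}}L(h',\pi)\le\Delta+\tfrac12\sqrt{T\,\mathbb E_{\pi\sim q_{\bar h}}\big(h'(\pi)-\bar h(\pi)\big)^2}.\tag{12}$$
Applying (6) with the reference $1/2$ also shows that the channel $h\mapsto p_h$ carries information at most $T/8$ under any prior.

Given $\mu$, consider the following $n$-round algorithm. Let $\mathcal D_t$ be the history after $t$ rounds, and let $\bar h_t=\mathbb E[h\mid\mathcal D_{t-1}]$. Play $\pi_t\sim q_{\bar h_t}$. At the end, draw $\tau$ uniformly from $[n]$ and output $\hat\pi\sim p_{\bar h_\tau}$.

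**Lemma A.1.** *Let $Z$ be drawn jointly with $h$ before the interaction. Suppose that $h_{Z,t}=\mathbb E[h\mid Z,\mathcal D_{t-1}]$ always lies in $\mathcal H$. Then*
$$\mathbb E\,L(h_{Z,\tau},\hat\pi)\le\Delta+\sqrt{T\,I(Z;\mathcal D_n)/n}.$$

*Proof.* Given $\mathcal D_{t-1}$ and $\pi_t$, the reward is a $[0,1]$-valued variable plus an independent standard Gaussian. It is therefore sub-Gaussian with variance proxy $5/4$. The Donsker–Varadhan inequality gives
$$I(Z;\pi_t,o_t\mid\mathcal D_{t-1})\ge\tfrac25\,\mathbb E\big(h_{Z,t}(\pi_t)-\bar h_t(\pi_t)\big)^2.$$
Sum over $t$, apply (12) with $h'=h_{Z,t}$, and use Jensen's inequality. ∎

To prove Proposition 3, take $Z=h$. If $I(h;\mathcal D_n)\le T/8$, the algorithm has Bayes risk at most $\Delta+T/\sqrt{8n}\le2\Delta$, and its output is the required channel. Otherwise $I_\mu(n)>T/8$, and the channel $h\mapsto p_h$ works. ∎

## B Proofs from Section 4

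### B.1 A lock that pseudo-algorithms can open

Let $m$ be a large multiple of $24$, and set
$$B=2^m,\qquad N=B^{9m/4},\qquad\ell=\lfloor e^{m/96}\rfloor.$$
Partition $[3m]$ into $m$ triples. We use the following terms.

- A *cell* is an element of $[3m]\times[B]$. A *table* $x$ assigns a sign to every cell.
- A *key* $i\in[N]$ is a pair $(v_i,y_i)\in[B]^{3m}\times\{\pm1\}^{3m}$. Its cells are $(j,v_{ij})$ for $j\in[3m]$, and $x(v_i)$ is the vector of their signs.
- Key $i$ *opens* $x$ if $x(v_i)\odot y_i$ is constant on all but at most $m/24$ of the triples.
- A set of cells *exposes* a key if it contains at least $5m/2$ of the key's cells.

Let $\mathcal S$ be the family of subsets of $[3m]$ that meet each triple in $0$ or $2$ elements. It has $4^m$ members, each of size at most $2m$, and
$$g(u):=\sum_{S\in\mathcal S}\chi_S(u)=4^m\cdot\mathbf 1\{u\text{ is constant on each triple}\}.$$
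For nonempty $S\in\mathcal S$ and $b\in[B]^S$, put
$$\gamma_{S,b}=\frac1N\sum_{i=1}^N\mathbf 1\{(v_i)_S=b\}\,\chi_S(y_i),\qquad\Gamma=\sum_{S,b}|\gamma_{S,b}|.$$

**Lemma B.1.** *The keys can be chosen so that $\Gamma\le2^{-m}$, and every set of at most $\ell$ cells exposes fewer than $\ell$ keys.*

*Proof.* Draw the keys independently and uniformly. Then $\mathbb E\gamma_{S,b}^2=B^{-|S|}/N$, so
$$\mathbb E\Gamma\le4^mB^m/\sqrt N=2^{2m-m^2/8}.$$
By Markov's inequality, the first property holds with probability $1-o(1)$.

A fixed set of $\ell$ cells exposes each key independently, with probability at most $p=2^{3m}(\ell/B)^{5m/2}$. Since $\ell\le2^{m/64}$,
$$Np\le2^{3m+5m^2/128-m^2/4}\le2^{-m^2/8}.$$
The set therefore exposes $\ell$ or more keys with probability at most $(Np)^\ell\le2^{-m^2\ell/8}$. There are at most $(3mB)^\ell\le2^{2m\ell}$ such sets, and a union bound finishes the proof. ∎

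Fix such keys.

**Lemma B.2 (Algorithms fail).** *Suppose a randomized algorithm adaptively reads at most $\ell$ cells of a uniformly random table $x$. The probability that these cells expose a key that opens $x$ is at most $e^{-m/96}$.*

*Proof.* List the keys in the order in which they become exposed, breaking ties by index. The list has fewer than $\ell$ entries. Fix $r$, and condition on the history at the moment when the $r$-th key becomes exposed, if this happens.

At that moment exactly $m/2$ of the key's cells are unread, and their signs are independent and uniform. They meet at least $m/6$ triples; fix $m/6$ of these. Independently, $x(v_i)\odot y_i$ is constant on each of them with probability at most $1/2$.

For the key to open $x$, this must happen on at least $m/6-m/24=\frac34\cdot\frac m6$ of them. By Hoeffding's inequality, the probability is at most $e^{-m/48}$. Summing over $r$ gives $\ell e^{-m/48}\le e^{-m/96}$. ∎

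**Lemma B.3 (Pseudo-algorithms succeed).** *There is an $O(m)$-round pseudo-algorithm that plays cells, outputs a key or $\bot$, and has the following property. Suppose that rewards are Gaussian with unit variance and means $h$, and that some table $x$ satisfies*
$$x(e)\big(h(e)-\tfrac14\big)\ge\tfrac1{12}\qquad\text{for every cell } e.$$
*Then the output opens $x$ with probability at least $1-3\cdot2^{-m}$.*

*Proof.* Choose a constant $R$ with $e^{-R/288}\le2^{-144}$, and divide the rounds into $3m$ groups of size $R$. For $a\in[B]^{3m}$, *playing $a$* means playing cell $(j,a_j)$ throughout group $j$, for each $j$. Let $u_j=1$ if the average observation in group $j$ exceeds $1/4$, and $u_j=-1$ otherwise.

Define $w$ as the sum of the following nonnegative weights:

- for each key $i$, the weight $\dfrac{g(u\odot y_i)}{N(1+\Gamma)}$ on playing $v_i$ and outputting $i$;
- for each pair $(S,b)$, the weight $\dfrac{|\gamma_{S,b}|-\gamma_{S,b}\chi_S(u)}{1+\Gamma}$ on playing $b$, extended by $1$ outside $S$, and outputting $\bot$.

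*Normalization.* Let $Q$ be order-free. When $a$ is played, the $Q$-expectation of $\chi_S(u)$ depends only on $a_S$; call it $\varphi(S,a_S)$. Expanding $g$, the total mass is
$$\frac1{1+\Gamma}\Big[1+\sum_{S,b}\gamma_{S,b}\,\varphi(S,b)+\sum_{S,b}\big(|\gamma_{S,b}|-\gamma_{S,b}\,\varphi(S,b)\big)\Big]=1.$$

*Correctness.* The output $\bot$ has mass at most $2\Gamma\le2\cdot2^{-m}$.

For a fixed key $i$, consider the Gaussian environment with decisions $v_i$. Each $u_j$ differs from $x(j,v_{ij})$ independently, with probability at most $2^{-144}$. If $i$ does not open $x$, then $g(u\odot y_i)\neq0$ requires at least $m/24$ such errors. This has probability at most $2^{3m}\cdot2^{-6m}$. Hence the keys that do not open $x$ have total mass at most $4^m\cdot2^{-3m}=2^{-m}$. ∎

In particular, every table is opened by some key.

### B.2 Proofs of Theorem 6 and Corollary 7

Let $\Pi$ consist of the cells and the keys, so that $\log|\Pi|=O(m^2)$. For each table $x$, define
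$$h_x(e)=\frac{1+x(e)}4\ \text{ for cells }e,\qquad h_x(i)=\mathbf 1\{i\text{ opens }x\}\ \text{ for keys }i.$$
Keys that open $x$ are optimal, and every other arm has loss at least $1/2$. Lemma B.3, with $\bot$ replaced by any arm, gives the bound on $T^{\rm ps}$.

A pull of any arm can be simulated by reading at most $3m$ cells and adding noise. If the final output is a key, read its cells as well, which exposes it. When $3m(T+1)\le\ell$, Lemma B.2 shows that the Bayes risk under a uniform table is at least $(1-e^{-m/96})/2>1/4$. This proves Theorem 6. ∎

For Corollary 7, the input is a table, so $n=3m2^m$, and the task is to find a key that opens it. Lemma B.2 gives the query lower bound.

For the partition bound, use the weights of Lemma B.3 with $u$ equal to the exact signs, replacing $\bot$ by any key. These are feasible weights on assignments of size $3m$. Averaging the normalization over all inputs gives $\sum_{z,A}w_{z,A}=2^{3m}$. Hence $\mathrm{prt}\le2^{6m}$. ∎

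### B.3 Proof of Theorem 8, part 1

Let $T=T^{\rm ps}(\Delta)$ and $n=\lceil T^2/\Delta^2\rceil$. Fix a finitely supported prior, and apply Lemma A.1 with $Z\sim p_h$. Convexity gives $h_{Z,t}\in\mathcal H$. Moreover,
$$\mathbb E\,L(h,Z)\le\Delta,\qquad I(Z;\mathcal D_n)\le I(Z;h)\le T/8.$$
Given $(\tau,\mathcal D_{\tau-1})$, the output is independent of $(h,Z)$. Therefore
$$\mathbb E\,L(h,\hat\pi)=\mathbb E\,L(h,Z)+\mathbb E\big[h_{Z,\tau}(Z)-h_{Z,\tau}(\hat\pi)\big]\le2\Delta+\frac T{\sqrt{8n}}\le2.4\Delta.$$
By the minimax theorem, every finite subclass of $\mathcal H$ admits an $n$-round algorithm with risk at most $2.5\Delta$. By Pinsker's inequality, the expected loss is Lipschitz in $h$, uniformly over $n$-round algorithms. Taking a sufficiently fine finite net of $\mathcal H$ completes the proof. ∎

### B.4 Proof of Theorem 8, part 2

We hide a codeword in one of $k$ blocks and fill the other blocks with random decoys. Recognizing the codeword takes about $k$ pulls per block. A lock reveals the correct block directly. Mixing several instances can destroy the lock, but it then also averages out the decoys.

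**Construction.** Take the lock of Appendix B.1 with $m=O(\log k)$ and $e^{m/96}\ge k^3$. Let $d=k^3$. Choose a code $\mathcal C\subseteq\{\pm1\}^d$ of size $8^k$ such that:

- **(C1)** distinct codewords differ in at least $d/3$ coordinates;
- **(C2)** every sign pattern on $s\le k$ coordinates is matched by at least a fraction $0.9\cdot2^{-s}$ of the codewords.

For a random code, Hoeffding's inequality bounds the two failure probabilities by $64^ke^{-d/18}$ and $(2d)^ke^{-2^k/50}$. Both tend to zero.

An *instance* $\omega$ consists of a table $x$, an index $J\in[k]$, and strings $z_1,\dots,z_k\in\{\pm1\}^d$ with $z_J\in\mathcal C$. Its reward function $h_\omega$ has three kinds of *sign arms*, each with mean $(1+\text{sign})/4$:

- the cells, with signs given by $x$;
- for each key $i$, a set of $\log_2k$ *pointer arms*, whose signs encode $J$ if $i$ opens $x$, and are all $-1$ otherwise;
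- the *block arms* $(j,u)\in[k]\times[d]$, with signs $z_j(u)$.

In addition, there is a *prize arm* for each $(j,z)\in[k]\times\mathcal C$, with mean $\mathbf 1\{(j,z)=(J,z_J)\}$, and a *safe arm* with mean $0.99$. Thus $\log|\Pi|=O(k)$.

Let $\nu$ be the uniform distribution on instances. Choose a list of $8^{k^2}$ instances $\omega_r$ such that:

- **(S1)** every event that prescribes the means of at most $k^2$ arms has frequency within $2^{-k^2}/20$ of its $\nu$-probability;
- **(S2)** $\langle z_j^r,z_j^{r'}\rangle\le d/50$ whenever $r\ne r'$ and $j\notin\{J^r,J^{r'}\}$.

For independent draws from $\nu$, the two failure probabilities are at most $2(2|\Pi|)^{k^2}\exp(-2^{k^2}/200)$ and $k\,64^{k^2}e^{-d/5000}$. Both tend to zero. Let $\mathcal H$ be the convex hull of the functions $h_{\omega_r}$.

**The pseudo-algorithm.** Only the opening of the lock is not an ordinary algorithm.

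1. Run Lemma B.3. If it returns a key, pull each of the key's pointer arms $O(\log k)$ times and decode an index $J_1$. Otherwise set $J_1=1$.
2. For each block $j$, estimate $e_j=d^{-1}\sum_u(4h(j,u)-1)^2$ as follows. Pull a random arm of the block twice, record $(4o-1)(4o'-1)$, and average $O(\log k)$ such trials. Let $J_2$ be the block with the largest estimate.
3. In each of the blocks $J_1$ and $J_2$, choose $8k$ random coordinates and estimate their signs with $O(\log k)$ pulls each. Select a consistent codeword, or any codeword if none is consistent. This gives two prize arms.
4. Pull these two arms and the safe arm $k$ times each, and output the empirically best.

This uses $O(k\log k)$ rounds. Step 4 loses $O(1/\sqrt k)$ in expectation relative to the best of its three candidates. It therefore suffices to show that an optimal arm is a candidate with probability $1-O(1/k)$.

Let $h=\sum_r\lambda_rh_{\omega_r}$. If no prize arm has mean above $0.99$, the safe arm is optimal. Otherwise the optimal arm is a prize arm $(J^\star,z^\star)$, and the instances with this prize have total weight above $0.99$. Then
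$$z^\star(u)\big(4h(J^\star,u)-1\big)\ge0.98\qquad\text{for all }u.\tag{13}$$
Suppose $J^\star\in\{J_1,J_2\}$. By (13), step 3 reads the signs in this block correctly with probability $1-O(1/k)$. By (C1), a wrong codeword is consistent with them with probability at most $8^k(2/3)^{8k}\le2^{-k}$. It remains to show that $J^\star$ is found.

*Case 1: some $\lambda_r>2/3$.* Then $J^r=J^\star$. Every sign arm has mean at distance at least $1/12$ from $1/4$, on the side prescribed by $\omega_r$. By Lemma B.3, step 1 finds a key that opens $x^r$ and decodes $J_1=J^\star$, with probability $1-O(1/k)$.

*Case 2: all $\lambda_r\le2/3$.* Then $\sum_r\lambda_r^2\le2/3$. For $j\ne J^\star$, (S2) and the triangle inequality give
$$\sqrt{e_j}\le\sqrt{2/3+1/50}+0.01,$$
so $e_j<0.71$. In contrast, (13) gives $e_{J^\star}\ge0.96$. The trials in step 2 are unbiased and uniformly sub-exponential. By Bernstein's inequality, $J_2=J^\star$ with probability $1-O(1/k)$.

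**The lower bound.** Let $t=\lfloor k^2/20\rfloor$, and consider an algorithm with fewer than $t$ rounds. Fix its randomness and the noise, and append a query to its output. Each arm takes at most two values over all instances, so we obtain a binary decision tree of depth at most $t$ on the exact means. We first bound the $\nu$-probability that this tree queries the correct prize arm.

Let $\nu'$ be the experiment in which the instance is drawn from $\nu$, but all pointer arms and prize arms return $0$. The runs under $\nu$ and $\nu'$ agree until one of the following events occurs:

- $E_1$: the tree queries a pointer arm of a key that opens $x$;
- $E_2$: the tree queries the prize arm $(J,z_J)$.

Under $\nu'$, only the cells depend on $x$. Whenever a pointer arm is queried, read all cells of its key. Since $3mt\le\ell$, Lemma B.2 gives $\nu'(E_1)\le k^{-3}$.

Let $\nu''$ be like $\nu'$, except that block $J$ is also filled uniformly from $\{\pm1\}^d$. Consider a leaf $\eta$, and a block $j$ in which the path to $\eta$ reads $s\le k$ coordinates. Then $\nu'(\eta,J=j)$ equals $\nu''(\eta,J=j)$, times $2^s$, times the fraction of codewords that match the answers. At most $t$ codewords occur in the prize arms queried along the path. By (C2),
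$$\nu'(\eta,\,J=j,\,E_2^c)\ge\big(0.9-t\,2^k8^{-k}\big)\,\nu''(\eta,\,J=j).$$
Under $\nu''$, the index $J$ is uniform and independent of the leaf. On any path, at most $t/k\le k/20$ blocks receive more than $k$ queries. Hence
$$\nu'(E_2^c)\ge0.95\,(0.9-t4^{-k})\ge0.85.$$

The tree therefore queries the correct prize arm with $\nu$-probability at most $0.15+k^{-3}$. This event is a union of at most $2^t$ leaves. By (S1), its probability under the uniform prior on the listed instances is at most $0.15+k^{-3}+0.05\le1/4$.

Every other arm has loss at least $0.01$. The Bayes risk is thus at least $0.0075>1/200$, which proves $T^\star(1/200)\ge t$. ∎
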